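# Cluster-based Distributed Augmented Lagrangian Algorithm over Switching Digraphs: Exact Convergence with Cost-Independent Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moradian and Kia proposed a continuous-time augmented Lagrangian algorithm for separable convex programs over fixed undirected graphs. We show that the same dynamics, with constant gains, solve these programs exactly over switching weight-balanced digraphs. With push-sum weights they also work over unbalanced digraphs that need not be connected at any instant. The network must mix faster than a threshold that does not depend on the costs. The costs can be arbitrary closed convex functions of one variable, so bounds are enforced exactly. Every trajectory has finite length and converges to a primal-dual solution, and the cost error and constraint violation are integrable in time. Convergence is exponential for a class containing all piecewise linear-quadratic costs. Over fixed undirected graphs no threshold is needed and the errors are $o(1/t)$. Two examples show that neither the mixing condition nor separability can be dropped.

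## 1 Introduction

Let $\mathcal V=\{1,\dots,N\}$ be a set of agents, where agent $i$ is a cluster of $n^i$ subagents with scalar decisions $x^i=(x^i_1,\dots,x^i_{n^i})$. Put $m=\sum_i n^i$. Using only local communication, the agents are to solve

$$\min_{x\in\mathbb R^m} f(x)=\sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad Wx=\sum_{i=1}^N w^ix^i=b,\tag{1}$$

where $f^i(x^i)=\sum_l f^i_l(x^i_l)$ and $w^i\in\mathbb R^{p\times n^i}$. Bounds on $x^i_l$ are included by setting $f^i_l=+\infty$ outside an interval. These are the monotropic programs of [2]. They include economic dispatch, network flow and linear programming.

Moradian and Kia [1] assign each equality constraint to a subnetwork, or *layer*, and let each agent pick its own penalty parameter. Their main results [1, Theorems 3.1 and 3.2] concern fixed connected undirected layers and $W$ of full row rank. They state asymptotic convergence for convex costs with locally Lipschitz gradients, and exponential convergence for strongly convex costs with Lipschitz gradients. Bounds are handled approximately by a penalty.

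The closest later work is that of Li and Su [3]. Their dynamics have the same structure, with a common penalty parameter, and admit local constraint sets. They cover merely convex costs on fixed undirected graphs, but their results for directed or switching graphs need strong convexity, as in the earlier high-gain analysis [4]. Kim and Ahn [5] treat time-varying digraphs with doubly stochastic weights. They too assume strong convexity, and their step size depends on its modulus. Aybat and Yazdandoost Hamedani [6] obtain an ergodic $O(1/k)$ rate for convex costs on time-varying digraphs, using a growing number of communication rounds per iteration. Exponential rates for nonsmooth problems are proved in [7, 8] in centralized or fixed undirected settings. Faster sublinear rates are known for centralized dynamics with time-varying coefficients [9]. These works allow local costs that are not sums of scalar functions, and so do not exploit that feature of (1).

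In this paper we show that this feature removes the need for both strong convexity and increasing communication. Our contribution has three parts.

1. We prove exact convergence over switching digraphs with one choice of constant gains for *all* costs in (1). No smoothness, strict convexity, compactness or rank assumption is made. To our knowledge this is the first such guarantee.
2. We prove finite length, integrable errors and, for piecewise regular costs, exponential convergence. These conclusions strengthen [1] and [3] for problem (1) even on fixed undirected graphs.
3. We show that a mixing condition is necessary, and that no cost-independent threshold exists for nonseparable local costs.

We borrow push-sum weights from [10, 11]. Our energy estimate is a time-domain form of a noncausal Zames–Falb multiplier [12], and the finite-length step follows the Kurdyka–Łojasiewicz argument in [13]. The key step, Lemma A.1, constructs a potential from Minty's parametrization [14] and Hoffman's bound [15].

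## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, $\circ$ for the entrywise product and $[w]_k$ for row $k$ of $w$. *Closed convex* means proper, lower semicontinuous and convex. Such a function $\phi$ and its conjugate satisfy the Fenchel–Young inequality $\phi(u)+\phi^*(g)\ge u^\top g$, with equality exactly when $g\in\partial\phi(u)$.

We use two facts from [16, Chapter III]. First, let $G(t,\cdot)$ be affine with measurable, locally bounded coefficients. For $u(0)\in\operatorname{dom}\phi$, the inclusion $\dot u\in-\partial\phi(u)+G(t,u)$ has a unique locally absolutely continuous solution on $[0,\infty)$, and $\dot u\in L^2_{\rm loc}$. Second, if $\dot u,g\in L^2_{\rm loc}$ and $g\in\partial\phi(u)$ almost everywhere, then $\phi(u(t))$ is locally absolutely continuous with derivative $g^\top\dot u$. Differential relations are understood almost everywhere.

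Hoffman's theorem [15] bounds the distance to a nonempty polyhedron by a multiple of the constraint violation. The multiple depends only on the constraint matrix. Apply this to the intersection of a subspace $\mathcal S\subseteq\mathbb R^m$ with the box whose opposite corners are $0$ and $u$. We obtain $H\ge1$, depending only on $\mathcal S$, such that every $u$ has an approximation $\hat u$ with

$$\hat u\in\mathcal S,\qquad \hat u_j\text{ between }0\text{ and }u_j\text{ for all }j,\qquad\|u-\hat u\|\le H\operatorname{dist}(u,\mathcal S).\tag{2}$$

Layer $k\in\{1,\dots,p\}$ has a fixed node set $\mathcal V_k\supseteq\{i:[w^i]_k\ne0\}$ of size $N_k\ge1$, a gain $\beta_k>0$, and bounded measurable weights $a^k_{ij}(t)\ge0$ for $i\neq j$. A positive weight means that $i$ receives from $j$. The Laplacian is defined by

$$(L_k(t)u)^i=\sum_{j}\big(a^k_{ji}(t)u^i-a^k_{ij}(t)u^j\big),$$

so $\mathbf 1^\top L_k=0$. The layer is *weight-balanced* if also $L_k\mathbf 1=0$, and *undirected* if $L_k$ is symmetric.

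The transition matrix $\Phi_k(t,s)$ of $\dot u=-\beta_kL_k(t)u$ is nonnegative with unit column sums. For $\tau>0$ and $\alpha\in(0,\frac12]$, we call the layers *$(\tau,\alpha)$-mixing* if every entry of $\Phi_k(t+\tau,t)$ is at least $\alpha/N_k$, for all $k$ and $t\ge0$.

## 3 Distributed Continuous-Time Solver

**Assumption 3.1** *(Problem data).* Each $f^i_l:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed convex, and the KKT conditions

$$-W^\top\nu^\star\in\partial f(x^\star),\qquad Wx^\star=b\tag{3}$$

have a solution. We write $f^\star=f(x^\star)$.

Let $\mathcal T^i=\{k:i\in\mathcal V_k\}$ and split $b_k=\sum_{i\in\mathcal V_k}\bar b^i_k$. Each agent chooses a penalty parameter $\rho^i\in[\underline\rho,\bar\rho]\subset(0,\infty)$. With a constant $\sigma>0$ and the local residuals $r^i_k=[w^i]_kx^i-\bar b^i_k-y^i_k$, the algorithm is

$$\begin{aligned}
\dot\pi_k&=-\beta_kL_k(t)\pi_k,\\
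\pi^i_k\,\dot v^i_k&=\sigma r^i_k-\beta_k\sum_{j}a^k_{ij}(t)\,\pi^j_k\,(v^i_k-v^j_k),\\
\dot y^i_k&=\sigma r^i_k-\dot v^i_k,\\
\dot x^i&\in-\sigma(1+\rho^i)\Big(\partial f^i(x^i)+\sum_{k\in\mathcal T^i}[w^i]_k^\top v^i_k\Big)-\sigma\rho^i\sum_{k\in\mathcal T^i}[w^i]_k^\top r^i_k .
\end{aligned}\tag{4}$$

It starts from $\pi_k(0)=\mathbf 1$, $\mathbf 1^\top y_k(0)=0$, any $v(0)$ and any $x(0)\in\operatorname{dom}f$. The weights $\pi^i_k$ stay positive, so Section 2 gives a unique global solution.

**Remark 3.1** *(Relation to the original algorithm).* On weight-balanced layers $\pi_k\equiv\mathbf 1$. With $\sigma=1$ and differentiable costs, (4) is then exactly algorithm (7) of [1]. On unbalanced layers an agent sends one extra scalar per layer and must know its outgoing weights.

We measure progress by

$$\operatorname{err}(t)=|f(x(t))-f^\star|+\|Wx(t)-b\|+\max_{k}\max_{i,j\in\mathcal V_k}|v^i_k(t)-v^j_k(t)|.$$

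The next two theorems are proved in Appendix A.

**Theorem 3.1** *(Convergence for all convex costs).* There is $c^\star>0$, depending only on the matrices $w^i$, the sets $\mathcal V_k$ and the bounds $\underline\rho,\bar\rho$, with the following property. Let Assumption 3.1 hold, and suppose that either

- **(a)** the layers are fixed, undirected and connected, with any $\sigma,\beta_k>0$; or
- **(b)** the layers are $(\tau,\alpha)$-mixing and $\sigma\tau\le c^\star\alpha^3$.

Then every solution of (4) satisfies

$$\int_0^\infty\big(\|\dot x\|+\|\dot v\|+\|\dot y\|+\operatorname{err}(t)\big)\,dt<\infty .$$

Moreover, $x(t)\to x^\infty$ and $v_k(t)\to\nu^\infty_k\mathbf 1$, where $(x^\infty,\nu^\infty)$ solves (3). Finally, $\operatorname{err}(t)=o(1/t)$ in case (a) and $\operatorname{err}(t)=o(t^{-1/2})$ in case (b).

In particular, the time average of the absolute error is $O(1/t)$ under switching.

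Call a closed convex function on $\mathbb R$ *piecewise regular* if its domain is a finite union of closed intervals, on each of which it is either affine or strongly convex with Lipschitz derivative. The intervals may be unbounded or single points.

**Theorem 3.2** *(Exponential convergence without strong convexity).* In either case of Theorem 3.1, suppose that every $f^i_l$ is piecewise regular. Then $(x,v,y)$ converges to its limit exponentially fast. If every $f^i_l$ is strongly convex with Lipschitz derivative on $\mathbb R$, the exponent can be chosen independently of the initial state.

Condition (b) can be met on the usual classes of switching graphs.

**Corollary 3.1** *(Switching digraphs).* Under Assumption 3.1, Theorems 3.1 and 3.2 apply in both of the following situations.

(i) The layers are weight-balanced and $\sigma=1$. For some $\hat\lambda>0$ we have $u^\top L_k(t)u\ge\hat\lambda\|u\|^2$ for all $t$ and all $u\perp\mathbf 1$, and $\beta_k\hat\lambda\ge8\ln(2N)/c^\star$ for all $k$.

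(ii) There are $T_0,a_0>0$ such that, for all $t$ and $k$, the edges with $\int_t^{t+T_0}a^k_{ij}\ge a_0$ form a strongly connected graph on $\mathcal V_k$. The constant $\sigma$ is below a positive bound that does not depend on the costs.

*Proof.* In (i), take $\tau=c^\star/8$. Then

$$\|\Phi_k(t+\tau,t)-\mathbf 1\mathbf 1^\top/N_k\|\le e^{-\beta_k\hat\lambda\tau}\le\frac1{2N},$$

so (b) holds with $\alpha=\frac12$.

In (ii), let $\bar a$ bound the diagonal entries of all $\beta_kL_k(t)$, and put $\vartheta=e^{-\bar aT_0}\min\{\frac12,a_0\min_k\beta_k\}$. Apply the Peano–Baker series to the nonnegative matrix $\bar aI-\beta_kL_k$. It shows that $\Phi_k(t+T_0,t)$ has entries at least $\vartheta$ on the diagonal and on the stated edges. In a product of such factors, the set of nodes reached from a given node grows at each step until it is $\mathcal V_k$. Hence the layers are $(NT_0,\vartheta^N)$-mixing, and $\sigma\le c^\star\vartheta^{3N}/(NT_0)$ suffices. ∎

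**Remark 3.2** *(Unequal penalty parameters).* The Lyapunov function in [1, Appendix A] multiplies an $N_k\times N_k$ diagonal matrix of penalty parameters by an $(N_k-1)\times(N_k-1)$ matrix. As written, this is meaningful only when the first matrix acts as a scalar. Our proof does not use that function and covers unequal $\rho^i$.

### 3.1 Exact treatment of the inequality constraints

Suppose, as in [1], that the costs are finite convex functions and that some variables are confined to closed intervals. The constraints are then polyhedral, so Assumption 3.1 holds whenever a minimizer exists [17, Theorem 23.8].

For differentiable costs, the last line of (4) simply stops a variable at its bound when its velocity points outward. The bounds hold at all times and the limit is an exact minimizer. Thus no penalty weight or multiplier bound has to be computed. With linear or quadratic costs, convergence is exponential by Theorem 3.2. This includes the sensor deployment problem of [1], whose relay nodes have zero cost.

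## 4 Examples

**Example 1** *(A mixing condition is necessary).* Take two agents with $f^i(x^i)=\frac12(x^i)^2$, the constraint $w(x^1+x^2)=0$, $\bar b^i=0$ and $\rho^i=\sigma=\beta=1$. Join them by an undirected edge of weight $\ell(t)/2$. The differences between the two agents' variables obey

$$\dot x=-2(x+wv)-w(wx-y),\qquad\dot v=wx-y-\ell v,\qquad\dot y=\ell v.$$

Let $\ell$ be periodic, equal to $\varepsilon$ for 8 time units and then to $(\ln2)/\varepsilon$ for $\varepsilon$ time units. At $w=0$ the $(v,y)$ system decouples. As $\varepsilon\to0$, its period map tends to

$$\begin{pmatrix}1/2&0\\1/2&1\end{pmatrix}\begin{pmatrix}1&-8\\0&1\end{pmatrix},$$

which has the eigenvalue $-(5+\sqrt{17})/4<-1$. Fix a small $\varepsilon>0$ and then a small $w>0$. By continuity, the full period map has spectral radius greater than one. So (4) has unbounded solutions with $y^1(0)=-y^2(0)$.

Here the costs are strongly convex, and the graph is always connected with bounded piecewise constant weights. The extension to such graphs asserted in [1, Remark 3.2] therefore needs a gain condition, which Corollary 3.1 supplies.

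**Example 2** *(Separability is necessary).* Take three agents with $x^i\in\mathbb R^2$, $\rho^i=\sigma=1$ and $\bar b^i_k=0$. The constraint $\sum_ix^i_1=0$ is handled on a directed cycle with unit weights and any gain $\beta>0$. Each constraint $x^i_2=0$ is handled on the layer $\{i\}$, with multiplier $u^i$. Let $f^i$ be the indicator function of the line $x^i_2=\varepsilon x^i_1$. This cost is convex but not separable, and the origin solves (3).

Write $x^i=(\xi^i,\varepsilon\xi^i)$. In the Fourier mode with eigenvalue $\ell=\beta(1-e^{2\pi\mathrm i/3})$, algorithm (4) reads

$$(1+\varepsilon^2)\dot\xi=-2v-(\xi-y)-2\varepsilon u-\varepsilon^2\xi,\qquad\dot u=\varepsilon\xi,\qquad\dot v=\xi-y-\ell v,\qquad\dot y=\ell v.$$

There is a nonzero solution proportional to $e^{\varepsilon st}$ whenever

$$s^2\Big(1+\varepsilon^2+\frac{2+\ell+\varepsilon s}{\varepsilon^2s^2+\ell\varepsilon s+\ell}\Big)+2+\varepsilon s=0 .$$

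At $\varepsilon=0$ this becomes $s^2=-\ell/(1+\ell)$, which is not real. So there is a simple root with positive real part, and it persists for small $\varepsilon>0$. The mode satisfies $\mathbf 1^\top y=0$. Hence, for every gain $\beta$, some nonseparable convex cost makes (4) diverge, with the same $w^i$, layers and $\rho^i$.

## 5 Conclusions

For separable convex programs, one choice of constant gains makes the cluster-based augmented Lagrangian algorithm exact over switching digraphs, whatever the costs. Its trajectories have finite length, and they converge exponentially for piecewise regular costs.

The threshold $c^\star$ involves a Hoffman constant and may be conservative, and we have not given it in closed form. We also leave open whether the pointwise $o(1/t)$ rate holds under switching.

## Appendix A

The proof combines two functions. An energy $E$ measures the speed of the trajectory and decreases unless the motion is nearly uniform. A potential $V$ decreases along nearly uniform motion.

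### A.1 Change of variables

Rescale time so that $\sigma=1$. This replaces $\tau$ by $\sigma\tau$ and $\beta_k$ by $\beta_k/\sigma$. Fix a solution of (3), and subtract $x^\star$, $\nu^\star_k$ and $[w^i]_kx^{i\star}-\bar b^i_k$ from $x$, $v^i_k$ and $y^i_k$, keeping the same names. The layer sums of $y(0)$ remain zero. Put

$$\phi(u)=f(x^\star+u)-f^\star+\nu^{\star\top}Wu=\sum_{j=1}^m\phi_j(u_j),$$

with $\phi_j(0)=0$. By (3), each $\phi_j$ and $\phi_j^*$ is nonnegative and vanishes at $0$.

Define $\Psi$ by $(\Psi u)^i_k=[w^i]_ku^i$ for $i\in\mathcal V_k$. Let $P$ be the orthogonal projector that averages on each layer, and let $Q=I-P$. Then $\mathcal K:=\ker W=\ker P\Psi$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projectors onto $\mathcal K$ and $\mathcal K^\perp$.

Let $\Theta$ be the $m\times m$ diagonal matrix with entries $\rho^i/(1+\rho^i)$ on the coordinates of agent $i$. It commutes with the block diagonal matrix $\Psi^\top\Psi$. Algorithm (4) gives

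$$(I-\Theta)\dot x+g+\Psi^\top v+\Theta\Psi^\top r=0,\qquad g\in\partial\phi(x),\qquad\dot v+\dot y=r=\Psi x-y,\tag{A.1}$$

with $g\in L^2_{\rm loc}$. In case (a), put $L=\operatorname{blkdiag}(\beta_kL_k)$ and $t_0=0$. In case (b), put $L=0$ and $t_0=\tau$, and assume $\tau\le\alpha^3$.

Below, $c$ and $C$ are positive constants that depend only on the $w^i$, the $\mathcal V_k$, $\underline\rho$, $\bar\rho$ and $L$. They never depend on the costs or the trajectory. In case (b) they do not depend on the edge weights, $\tau$ or $\alpha$. We will use

$$\Pi\Psi^\top P=0,\qquad\|\Pi^\perp u\|\le C\|P\Psi u\|.\tag{A.2}$$

### A.2 The potential

Let $\xi_j=(\mathrm{id}+\partial\phi_j)^{-1}$ and $\gamma_j=\mathrm{id}-\xi_j$. These functions on $\mathbb R$ are nondecreasing, 1-Lipschitz and zero at $0$, and $\gamma_j(s)\in\partial\phi_j(\xi_j(s))$. Let $\xi$ and $\gamma$ act coordinatewise on $\mathbb R^m$, and define

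$$\mu_j(s)=\operatorname{sign}(s)\min\{|\xi_j(s)|,|\gamma_j(s)|\},\qquad V_j(s)=\int_0^s\mu_j,$$

$$V(z)=\sum_jV_j(z_j),\qquad\eta(z)=\|\Pi\gamma(z)\|+\|\Pi^\perp\xi(z)\|.$$

Each $\mu_j$ is continuous and nondecreasing. So $V$ is convex, continuously differentiable and nonnegative, with $V(0)=0$.

**Lemma A.1** *(Increments of the potential).* For all $z,z'\in\mathbb R^m$, with $\Delta\xi=\xi(z')-\xi(z)$ and $\Delta\gamma=\gamma(z')-\gamma(z)$, we have $\|\nabla V(z)\|\le C\eta(z)$ and

$$V(z')-V(z)\le(\Pi\gamma(z))^\top\Delta\xi+(\Pi^\perp\xi(z))^\top\Delta\gamma+C\big(\eta(z)^2+\eta(z')^2+\Delta\xi^\top\Delta\gamma\big).$$

*Proof.* Choose $H$ so that (2) holds for both $\mathcal K$ and $\mathcal K^\perp$. Approximate $\xi(z)$ by $\hat\xi\in\mathcal K$ and $\gamma(z)$ by $\hat\gamma\in\mathcal K^\perp$ as in (2). The products $\hat\xi_j\hat\gamma_j$ are nonnegative and sum to zero, so they all vanish. Hence $|\mu_j(z_j)|\le H\eta(z)$, which proves the first claim.

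Put $\varrho=H\max\{\eta(z),\eta(z')\}$. By monotonicity, $|\mu_j|\le\varrho$ between $z_j$ and $z'_j$, and $\Delta\xi_j\Delta\gamma_j\ge0$. Since $\xi_j+\gamma_j=\mathrm{id}$,

$$V(z')-V(z)=\sum_j\int_{z_j}^{z_j'}\mu_j\,d\xi_j+\sum_j\int_{z_j}^{z_j'}\mu_j\,d\gamma_j .$$

We estimate the first sum. Write $\gamma^0=\gamma(z)$ and $J=\{j:|\Delta\xi_j|>2\varrho\}$. Each term with $j\notin J$ is at most $2\varrho^2$.

Let $j\in J$. At points of the segment where $|\xi_j|>\varrho$, we have $\mu_j=\gamma_j$. One endpoint is such a point, so $|\gamma^0_j|\le\varrho+|\Delta\gamma_j|$. Therefore

$$\varrho|\gamma^0_j|\le\varrho^2+\Delta\xi_j\Delta\gamma_j.\tag{A.3}$$

Where $|\xi_j|>\varrho$ we have $|\mu_j-\gamma_j^0|\le|\Delta\gamma_j|$. On the rest of the segment, $\xi_j$ varies by at most $2\varrho$. Thus

$$\Big|\int_{z_j}^{z'_j}\mu_j\,d\xi_j-\gamma^0_j\Delta\xi_j\Big|\le\Delta\xi_j\Delta\gamma_j+2\varrho(\varrho+|\gamma^0_j|)\le4\varrho^2+3\Delta\xi_j\Delta\gamma_j .$$

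Let $u$ equal $\Delta\xi$ on $J$ and zero elsewhere. Then $\|u-\Delta\xi\|\le C\varrho$. Since $\operatorname{dist}(\Delta\xi,\mathcal K)\le2\varrho$, (2) gives $\hat u\in\mathcal K$, supported in $J$, with $\|u-\hat u\|\le C\varrho$. Now

$$\sum_{j\in J}\gamma^0_j\Delta\xi_j=(\Pi\gamma^0)^\top\Delta\xi+(\Pi\gamma^0)^\top(\hat u-\Delta\xi)+\gamma^{0\top}(u-\hat u).$$

The second term is at most $C\varrho^2$. The third involves only coordinates in $J$, so (A.3) bounds it by $C(\varrho^2+\Delta\xi^\top\Delta\gamma)$. This gives the required bound for the first sum. Exchanging $(\xi,\mathcal K)$ with $(\gamma,\mathcal K^\perp)$ gives the bound for the second. ∎

### A.3 The energy

Let $A=I+\Theta$, with diagonal entries $A_j\in(1,2)$. Define filtered signals by

$$\dot{\bar x}=X:=x-\bar x,\qquad A\dot{\bar g}=g-\bar g,\qquad\bar x(0)=\bar g(0)=0 .$$

Put $\tilde v=\Psi\bar x-y$ and $\bar v=v-\tilde v$. By (A.1), $\dot{\bar v}=\tilde v$ and $r=\tilde v+\Psi X$. Put also

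$$\zeta=P\Psi\bar x,\qquad q=Q\bar v,\qquad\chi=\tilde v-\zeta,\qquad\text{so that}\qquad\dot\zeta=P\Psi X,\quad\dot q=Q\chi .$$

The matrices $M_1=(I-\Theta)A^{-1}$ and $M_2=\Theta(M_1+\Psi^\top\Psi)$ are symmetric, positive definite and commute with $A$. Their sum is $M=I-\Theta+\Theta\Psi^\top\Psi$. Define $h$ by

$$M_1X+M_2h+\bar g+\Psi^\top\bar v=0.\tag{A.4}$$

Apply $I+A\frac d{dt}$ to (A.4) and subtract the first equation of (A.1), using $\dot x=X+\dot X$. This leaves $M_2(h+A\dot h)=M_2X$, that is,

$$X=h+A\dot h.\tag{A.5}$$

Next filter the cost values by $\dot R_j=\phi_j(x_j)-R_j$ and $A_j\dot R'_j=\phi^*_j(g_j)-R'_j$, with zero initial values. The two inputs are nonnegative with sum $x_jg_j$, so they are locally integrable. Jensen's inequality gives $R_j\ge\phi_j(\bar x_j)$ and $R'_j\ge\phi_j^*(\bar g_j)$. By Fenchel–Young, the quantities

$$F_j=R_j+R_j'-\bar x_j\bar g_j,\qquad B_j=\phi_j(x_j)+R'_j-x_j\bar g_j,\qquad B'_j=R_j+\phi_j^*(g_j)-\bar x_jg_j$$

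are nonnegative. Direct calculation gives $\dot F_j=B_j-F_j+(B_j'-F_j)/A_j$ and

$$A_jX_j\dot{\bar g}_j=(x_j-\bar x_j)(g_j-\bar g_j)=B_j+B_j'-F_j\ge\dot F_j+F_j/A_j .$$

With $F=\sum_jF_j/A_j$, we obtain

$$X^\top\dot{\bar g}\ge\dot F+F/2,\qquad\phi(\bar x)+\phi^*(\bar g)-\bar x^\top\bar g\le2F.\tag{A.6}$$

**Lemma A.2** *(Energy estimate).* On $[t_0,\infty)$ there are nonnegative functions $E$ and $D$, with $E$ locally absolutely continuous, such that

$$\|X\|^2+\|h\|^2+\|\zeta\|^2+\|q\|^2+D\le CE,\qquad\|\dot h\|^2+F+\|\chi\|^2\le CD,\tag{A.7}$$

$$\dot E\le-cD+\epsilon E,\tag{A.8}$$

$$\big|2E-h^\top Mh-\|\zeta\|^2-q^\top Lq\big|\le C\sqrt{DE}.\tag{A.9}$$

In case (a), $\epsilon=0$. In case (b), $\epsilon=C\tau/\alpha^3$ and also $\|q\|^2\le D$.

*Proof.* We take

$$E=\tfrac12\big(X^\top M_1X+h^\top M_2h+\|\zeta\|^2\big)+F+S,$$

with a network term $S$ chosen below. Differentiate (A.4), multiply by $X^\top$, and use (A.5), (A.6) and $\zeta^\top\dot\zeta=\zeta^\top\Psi X$. This yields

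$$\dot E\le-\dot h^\top AM_2\dot h-F/2+\dot S-\chi^\top\Psi X.\tag{A.10}$$

*Case (a).* Here $\dot y=Lv$ and $Py=0$. So $\chi=Q\tilde v$ and

$$\dot q=\chi,\qquad\dot\chi=Q\Psi X-L(q+\chi).\tag{A.11}$$

Take $S=\frac12(\|\chi\|^2+q^\top Lq)$ and $D=\|\dot h\|^2+F+\|\chi\|^2$. Then $\dot S-\chi^\top\Psi X=-\chi^\top L\chi$. Since $L$ is positive definite on the range of $Q$, (A.7) and (A.8) follow.

*Case (b).* Let $\delta=v-P(v+y)$. Since $P\bar v=P(v+y)-\zeta$, we have $\chi=\delta-q$ and $\dot q=Q\delta-q$. By (4),

$$\tfrac d{dt}(\pi_k\circ v_k)=r_k-\beta_kL_k(\pi_k\circ v_k).$$

The mean of $v_k+y_k$ has derivative $\mathbf 1^\top r_k/N_k$. Hence $u_k=\pi_k\circ\delta_k$ satisfies

$$\dot u_k=-\beta_kL_ku_k+r_k-\pi_k\mathbf 1^\top r_k/N_k,\qquad\mathbf 1^\top u_k(0)=0 .$$

Since $\mathbf 1^\top\pi_k=N_k$, the forcing has zero sum and 1-norm at most $2\|r_k\|_1$.

The matrix $\Phi_k(t+\tau,t)-\alpha\mathbf 1\mathbf 1^\top/N_k$ is nonnegative with column sums $1-\alpha$. So on zero-sum vectors, $\Phi_k(t,s)$ has induced 1-norm at most $2e^{-\lambda(t-s)}$, where $\lambda=\alpha/\tau\ge4$. Mixing also gives $\pi^i_k(t)\ge\alpha$ for $t\ge\tau$. Consequently $\|\delta\|\le d$ on $[t_0,\infty)$, where

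$$\dot d=-\lambda d+\frac4\alpha\|r\|_1,\qquad d(0)=\frac2\alpha\|u(0)\|_1 .$$

Take $S=d^2+\frac\lambda2\|q\|^2$ and $D=\|\dot h\|^2+F+S$. Then $\|q\|^2\le S$ and $\|\chi\|^2\le2S$, which gives (A.7). Young's inequality gives

$$\tfrac d{dt}d^2\le-\lambda d^2+\frac{16\|r\|_1^2}{\alpha^2\lambda},\qquad\tfrac d{dt}\|q\|^2\le d^2-\|q\|^2,$$

$$|\chi^\top\Psi X|\le\frac\lambda4(d^2+\|q\|^2)+\frac2\lambda\|\Psi X\|^2 .$$

Since $r=\zeta+\chi+\Psi X$, we have $\|r\|_1^2\le CE$. Therefore

$$\dot S-\chi^\top\Psi X\le-S/2+C\tau\alpha^{-3}E,$$

and (A.8) follows from (A.10).

In both cases the expression inside the absolute value in (A.9) equals

$$(X+h)^\top M_1A\dot h+2F+(2S-q^\top Lq).$$

Its size is at most $C\sqrt{DE}+CD$, and $D\le CE$. This proves (A.9). ∎

### A.4 Descent over a time window

Define

$$\hat g=-Mh-\Psi^\top\bar v=\bar g+(I-\Theta)\dot h,\qquad z=\bar x+\hat g,$$

and let $\omega=\|\xi(z)-\bar x\|=\|\gamma(z)-\hat g\|$.

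We bound $\omega$ by the Fenchel–Young inequality with remainder (see [18]). Evaluate $\xi$ and $\gamma$ at $\bar x+\bar g$, and add the inequalities $\phi(\bar x)\ge\phi(\xi)+\gamma^\top(\bar x-\xi)$ and $\phi^*(\bar g)\ge\xi^\top\bar g-\phi(\xi)$. With (A.6), this gives $\|\xi(\bar x+\bar g)-\bar x\|^2\le2F$. Since $\xi$ is 1-Lipschitz,

$$\omega\le\sqrt{2F}+\|\dot h\|\le C\sqrt D.\tag{A.12}$$

By (A.2), $\Pi\hat g=-\Pi(Mh+\Psi^\top q)$ and $\|\Pi^\perp\bar x\|\le C\|\zeta\|$. Also $\dot z=X-M\dot h-\Psi^\top(\zeta+\chi)$. With Lemma A.1 and (A.7), these give

$$\eta(z)+\|\nabla V(z)\|+\|\dot z\|+\|\dot{\bar x}\|\le C\sqrt E.\tag{A.13}$$

**Lemma A.3** *(Descent).* There are $T,\Lambda,\epsilon_0>0$, depending on the same data as $C$, such that if $\epsilon\le\epsilon_0$, then $U=V(z)+\Lambda E$ satisfies

$$U(t+T)\le U(t)-E(t)/2\qquad\text{for all }t\ge t_0 .$$

Moreover, $E\le2E(t)$ on $[t,t+T]$.

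*Proof.* Let $T\ge1$ and $\kappa\in(0,\frac12]$, and assume $\epsilon T\le\kappa$. Relabel the window as $[0,T]$. A subscript $0$ denotes a value at its start, and $\Delta$ denotes an increment over it.

If $E_0=0$, then $E\equiv0$ and $z$ is constant, so the claim holds. Otherwise divide the state and the linear filter signals by $\sqrt{E_0}$, and replace $\phi$ by $\phi(\sqrt{E_0}\,\cdot)/E_0$. This divides $E$, $D$ and $V$ by $E_0$ and changes no constant. So assume $E_0=1$. By (A.8) and (A.13), $E\le e^\kappa\le2$ on the window and $\Delta V\le C_0T$.

*Claim: $T$ and $\kappa$ can be chosen so that $E(T)\ge1-\kappa$ implies $\Delta V\le-1$.*

In proving the claim, $o(1)$ denotes a quantity that tends to zero as $\kappa\to0$ with $T$ fixed. The convergence is uniform over the window, the costs, the trajectory and, in case (b), the graphs.

If $E(T)\ge1-\kappa$, then (A.8) gives $E=1+o(1)$ and $\int_0^TD\le3\kappa/c$. By (A.5), (A.7) and Cauchy–Schwarz,

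$$h=h_0+o(1),\quad q=q_0+o(1),\quad\bar x=\bar x_0+th_0+o(1),\quad\zeta=\zeta_0+tP\Psi h_0+o(1).$$

By (A.9), the quadratic polynomial

$$t\mapsto\|\zeta_0+tP\Psi h_0\|^2+h_0^\top Mh_0+q_0^\top Lq_0-2$$

has $L^1(0,T)$ norm $o(1)$. Its coefficients are therefore $o(1)$, so

$$P\Psi h_0=o(1),\qquad h_0^\top Mh_0+\|\zeta_0\|^2+q_0^\top Lq_0=2+o(1).\tag{A.14}$$

In particular, $\Pi h_0=h_0+o(1)$ by (A.2). We also have

$$q_0^\top\Psi h_0=q_0^\top Lq_0+o(1).\tag{A.15}$$

In case (b), this holds because $\|q\|^2\le D$ forces $q_0=o(1)$. In case (a), integrating (A.11) gives $\chi=\chi_0+t(Q\Psi h_0-Lq_0)+o(1)$. Since $\chi$ is $o(1)$ in $L^1(0,T)$, the slope is $o(1)$, which gives (A.15).

By (A.13), $\omega$ is Lipschitz on the window with constant $C$. By (A.12), $\int_0^T\omega^2=o(1)$. Hence $\omega=o(1)$ throughout the window. Using $\dot{\bar v}=\zeta+\chi$, we get

$$\Delta\xi=Th_0+o(1),\qquad\Delta\gamma=-T\Psi^\top\zeta_0+o(1).$$

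The vectors $\Pi\gamma(z_0)$ and $\Pi^\perp\xi(z_0)$ are bounded by $C$. Up to $o(1)$, they equal $-\Pi(Mh_0+\Psi^\top q_0)$ and $\Pi^\perp\bar x_0$. Since $\Psi^\top\zeta_0\in\mathcal K^\perp$, equations (A.14) and (A.15) give

$$\begin{aligned}
(\Pi\gamma(z_0))^\top\Delta\xi&=-T\big(h_0^\top Mh_0+q_0^\top Lq_0\big)+o(1),\\
(\Pi^\perp\xi(z_0))^\top\Delta\gamma&=-T\|\zeta_0\|^2+o(1),\\
\Delta\xi^\top\Delta\gamma&=-T^2\zeta_0^\top P\Psi h_0+o(1)=o(1).
\end{aligned}$$

Lemma A.1, (A.13) and (A.14) now yield $\Delta V\le-2T+C_1+o(1)$, where $C_1$ does not depend on $T$. Fix $T=1+C_1/2$, and then fix $\kappa$ so that the $o(1)$ term is at most 1. This proves the claim.

Put $\Lambda=(C_0T+1)/\kappa$. Choose $\epsilon_0$ with $\epsilon_0T\le\kappa$ and $\Lambda(e^{\epsilon_0T}-1)\le\frac12$. If $E(T)<1-\kappa$, then $\Delta U\le C_0T-\Lambda\kappa=-1$. Otherwise the claim gives $\Delta U\le-1+\frac12$. ∎

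### A.5 Proof of Theorem 3.1

Choose $c^\star\le1$ so that $\tau\le c^\star\alpha^3$ implies $\epsilon\le\epsilon_0$ in case (b). It depends only on the stated data. Let $t_n=t_0+nT$, $U_n=U(t_n)$ and $E_n=E(t_n)$. Lemma A.3 gives

$$E_n\le2(U_n-U_{n+1}).\tag{A.16}$$

*Step 1: $\sqrt E$ is integrable.* For $\ell>0$, let

$$\psi(\ell)=\sup\{1/|\mu_j(s)|:\ 1\le j\le m,\ V_j(s)\ge\ell\},$$

with $\sup\emptyset=0$. This function is nonincreasing. On each half-line from $0$ where $V_j$ is not identically zero, the equation $V_j(s)=\ell$ has a unique solution $s(\ell)$, and $|s'(\ell)|=1/|\mu_j(s(\ell))|$. By monotonicity of $\mu_j$, $\psi$ is at most the sum of these finitely many derivatives. So $\psi$ is integrable near $0$.

Suppose $E_n>0$. Either $\Lambda E_n\ge U_n/2$, or $V_j(z_j(t_n))\ge U_n/(2m)$ for some $j$. Using (A.13) in the second case, we obtain

$$E_n^{-1/2}\le\psi_1(U_n),\qquad\psi_1(\ell)=\sqrt{2\Lambda/\ell}+C\psi\big(\ell/(2m)\big).$$

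By (A.16) and monotonicity of $\psi_1$, we have $\sqrt{E_n}\le2\int_{U_{n+1}}^{U_n}\psi_1$. Hence $\sum_n\sqrt{E_n}<\infty$. Since $E\le2E_n$ on $[t_n,t_{n+1}]$, it follows that $E\to0$ and $\sqrt E$ is integrable.

*Step 2: finite length.* We have $\|r\|+\|Qv\|\le C\sqrt E$, because $Qv=q+Q\chi$. The edge weights are bounded, and the $\pi^i_k$ are bounded above and away from zero. So (4) gives $\|\dot v\|+\|\dot y\|=O(\sqrt E)$.

For $x$, let $B=\sum_jB_j$. The chain rule gives $\dot B_j=\dot x_j(g_j-\bar g_j)-B_j/A_j$. By (A.1) and (A.4),

$$\|g-\bar g+(I-\Theta)\dot x\|\le C\sqrt E.$$

Therefore $\dot B\le-B/2-c\|\dot x\|^2+CE$. With $b_n=B(t_n)$, this implies

$$\sqrt{b_{n+1}}\le e^{-T/4}\sqrt{b_n}+C\sqrt{E_n},\qquad\sup_{[t_n,t_{n+1}]}B+\int_{t_n}^{t_{n+1}}\|\dot x\|^2\le C(b_n+E_n).\tag{A.17}$$

Thus $\sum_n\sqrt{b_n}<\infty$, and Cauchy–Schwarz on each window gives $\int_0^\infty\|\dot x\|<\infty$.

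*Step 3: the limit.* Let $x_\infty$ and $v_\infty$ be the limits of $x$ and $v$. Since $E\to0$, we have $\bar x\to x_\infty$, $\bar v\to v_\infty$, $Qv_\infty=0$ and $Wx_\infty=0$. By (A.4), $\bar g\to-\Psi^\top v_\infty$. Lower semicontinuity in (A.6) gives $-\Psi^\top v_\infty\in\partial\phi(x_\infty)$. In the original variables, this is (3).

*Step 4: errors and rates.* We have $\|Wx\|+\|\Pi^\perp x\|+\|\Pi\bar g\|\le C\sqrt E$, and $x$ and $\bar g$ are bounded. Since $R'_j\ge0$,

$$0\le\phi(x)\le B+x^\top\Pi\bar g+(\Pi^\perp x)^\top\bar g=B+O(\sqrt E).$$

The cost error is $\phi(x)-\nu^{\star\top}Wx$. So $\operatorname{err}=O(\sqrt E+B)$, which is integrable.

In case (a), $\sqrt E$ is nonincreasing and integrable, hence $o(1/t)$.

In case (b), (A.13) shows that $z$ converges to a point $z_\infty$ with $\nabla V(z_\infty)=0$, so $V(z_\infty)=0$. Convexity then gives $V(z)\le C\sqrt E\,\|z-z_\infty\|$, and thus $U_n=o(\sqrt{E_n})$. Unless $U_n$ is eventually zero, (A.16) gives

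$$\frac1{U_{n+1}}-\frac1{U_n}\ge\frac{E_n}{2U_n^2}\to\infty .$$

Hence $E_n\le2U_n=o(1/n)$.

In both cases (A.17) transfers the rate of $\sqrt E$ to $\sqrt B$. The stated rates for $\operatorname{err}$ follow. ∎

### A.6 Proof of Theorem 3.2

Each $\phi_j$ is piecewise regular. So the graph of $\partial\phi_j$ consists of finitely many horizontal pieces, vertical pieces and graphs of increasing bi-Lipschitz functions. Accordingly, $\mathbb R$ splits into finitely many intervals, on each of which each of $\xi_j$ and $\gamma_j$ is either constant or has slope bounded below by a positive number.

Consider $s\ge0$; the case $s\le0$ is symmetric. Let $s_0=\sup\{s\ge0:\mu_j(s)=0\}$. Then $V_j$ vanishes up to $s_0$, so suppose $s_0<\infty$. Both $\xi_j$ and $\gamma_j$ are positive to the right of $s_0$. Just to the right of $s_0$, each is therefore a positive constant or grows at least linearly. By monotonicity, on any bounded interval $[s_0,s_1]$ there is $c'>0$ with $\mu_j(s)\ge c'(s-s_0)$. Hence

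$$V_j(s)\le(s-s_0)\mu_j(s)\le\mu_j(s)^2/c'.$$

Since $z(t)$ is bounded, (A.13) gives $U_n\le C'E_n$ for some $C'\ge1$. By (A.16),

$$U_{n+1}\le\Big(1-\frac1{2C'}\Big)U_n .$$

Thus $E_n\le2U_n$ decays geometrically, and so does $b_n$ by (A.17). By Step 2, the length of the trajectory after time $t$ decays exponentially. This proves the first assertion.

Now suppose every $\phi_j$ is $m_0$-strongly convex with $M_0$-Lipschitz derivative on $\mathbb R$. Then we may take

$$c'=\min\Big\{\frac1{1+M_0},\frac{m_0}{1+m_0}\Big\}$$

on the whole line. So $C'$, and with it the exponent, does not depend on the initial state. ∎
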